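# The Price of Job Turnover: Tight Regret for Real-Time Contextual Recommendation with Local or Compact Memory

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A job recommender must personalize, follow postings that appear and expire, and answer in real time. We show that these requirements conflict. Consider a Lipschitz contextual bandit with $p$-dimensional users, $q$-dimensional items, $d=p+q$, $T$ visits, and $V\le T$ postings and expirations. With unlimited computation, the minimax regret is $T^{(d+1)/(d+2)}$ up to logarithms for every $V$. We give a tree-based algorithm with $O(\log T)$ worst-case time per operation and regret $\tilde O\big(T^{(d+1)/(d+2)}+T(V/T)^{1/p}\big)$. In the cell-probe model, and without any hardness conjecture, we prove this optimal up to a factor $T^{o(1)}$ for two classes of learners that spend $T^{o(1)}$ time per operation. The first consists of local learners, which answer each user from a small working set. The second consists of learners that use memory nearly linear in the number of distinct users and polynomial in the number of items, and that answer within $o(\log T/\log\log T)$ probes. With no restriction on memory or access pattern, every learner making $o((\log T/\log\log T)^2)$ probes per operation has worst-case regret at least $VT^{-o(1)}$. Our regret exponent is therefore optimal among all $O(\log T)$-time learners when $p=1$ or $V=T^{1-o(1)}$.

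**INDEX TERMS** Contextual online learning, job recommendation, expiring items, cell-probe lower bounds, statistical–computational gap.

## I. INTRODUCTION

### A. MOTIVATION

Chen et al. [1] identify three difficulties of recommendation in professional social networks. Recommendations must depend on the user. Items are short-lived, because a filled position cannot be offered again. Finally, there are too many items to score one by one while a user waits. Their algorithm ETDC addresses all three with a tree of item clusters. However, it takes $O(T^2)$ time over $T$ rounds, and the effect of expiration is examined only experimentally. This leaves open whether optimal personalization is possible in real time on a changing catalog.

Statistically, turnover is harmless, since data on an expired job remains informative about similar jobs. The difficulty is computational. One expiration can change the best job for many kinds of users, each of whom has a different second choice. A fast recommender can neither revise all these choices when the job expires nor recompute one from scratch when a user arrives. This paper measures the resulting loss.

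### B. RELATED WORKS

For Lipschitz contextual bandits, the optimal regret exponent is $(d+1)/(d+2)$ [2], [3]. Slivkins [3] attains it even when the available arms change, as they do in sleeping and mortal bandits [4], [5]. These results place no limit on computation. Logarithmic or polylogarithmic time per round is known for a fixed action set, both without contexts [6] and with them [7]. Yang et al. [8] allow a slowly changing arm set, with linear rewards and time sublinear in the number of arms. We know of no earlier result that determines regret as a function of turnover under a time limit.

Our lower bounds are related to Pătraşcu's multiphase problem [9] in the cell-probe model [10]. There, a family of sets is preprocessed, a new set arrives, and a query asks whether a given member of the family meets it. Three lines of work are closest to ours.

- Clifford, Grønlund and Larsen [11] show that an exact structure with small space and very fast queries needs update time nearly linear in the size of the family.
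- Ko and Weinstein [12] prove a polynomial bound for queries that read old cells first and updated cells afterwards.
- Ko [13], [14] proves an $\Omega((\log n/\log\log n)^2)$ bound for general structures, and extends it to small constant error [15].

The bounds of [11], [12] do not apply to a recommender, which may err on a constant fraction of visits and never certifies that no good job exists. The bounds of [13]–[15] become constant when polynomial time is available per change, as it is when $V$ is polynomially smaller than $T$.

We borrow the hard distribution from Babai, Frankl and Simon [16], cell sampling from [17], and conditioning on other random queries from [12]. Theorem 3 adapts Ko's argument [14], which builds on [18], [19], to regret.

### C. CONTRIBUTION

The central quantity is
$$R^*(T,V)=T^{\frac{d+1}{d+2}}+T\left(\frac VT\right)^{1/p}. \tag{1}$$
The second term has a simple meaning. With $T/V$ visits per change, a fast learner can keep about $T/V$ user clusters up to date, and such clusters have diameter $(V/T)^{1/p}$. Our contributions are as follows.

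- We give an algorithm with regret $\tilde O(R^*)$ that takes $O(\log T)$ time per operation and answers a user in $O(\log\log T)$ time (Theorem 1).
- We prove the matching bound $R^*T^{-o(1)}$ for local learners, and for compact learners that answer in $o(\log T/\log\log T)$ probes. In both cases each operation may take $T^{o(1)}$ time (Theorem 2). For these learners the statistical exponent is attainable up to $V=T^{(q+2)/(d+2)+o(1)}$ and no further.
- We prove the bound $VT^{-o(1)}$ for every learner with polylogarithmic time per operation that answers in $o((\log T/\log\log T)^2)$ probes (Theorem 3). In particular, when changes are as frequent as visits, no $O(\log T)$-time algorithm has regret $T^{1-\delta}$ for any fixed $\delta>0$.

Section II gives the model, Section III the algorithm and its analysis, and Section IV the lower bounds. Section V concludes.

## II. PROBLEM FORMULATION

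The dimensions $p,q\ge1$, written $d_C,d_I$ in [1], are constants, and $T$ is large. We write $\log$ for $\log_2$.

**User and item.** A user is a context $c\in[0,1)^p$ and an item is a point $x\in[0,1)^q$. Coordinates have $\lceil\log T\rceil$ bits.

**Operations.** The learner receives a sequence of operations Post$(x)$, Expire$(x)$ and Visit$(c)$. An initial catalog is posted before the first visit. Apart from this, there are $T$ visits and at most $V\le T$ postings and expirations.

At visit $t$ the set $\mathcal X_t$ of live items is nonempty. The learner recommends some $x_t\in\mathcal X_t$ and observes a binary reward with conditional mean $f(x_t,c_t)$. Our upper bound allows the sequence to depend on the past, so a job may expire because a recommendation succeeded. Our lower bounds use sequences drawn in advance.

**Assumption 1 (Lipschitz Condition).** The unknown function $f$ takes values in $[0,1]$ and satisfies
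$$|f(x,c)-f(x',c')|\le\|x-x'\|_\infty+\|c-c'\|_\infty .$$

Chen et al. require smoothness in $x$ only around the optimal item. We require it everywhere, because any item can become optimal once others expire.

**Definition 1 (Regret).**
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f(x,c_t)-f(x_t,c_t)\Big).$$

**Learner.** Memory consists of cells with $w$-bit addresses and contents, where $\log T\le w=O(\log T)$. All cells are initially blank, that is, zero. A learner may know $T$, $V$, the number of the current operation and a read-only random seed. It retains nothing else outside memory. A *probe* reads or writes one cell. The lower bounds charge only for probes, while our algorithm runs on an ordinary word RAM.

**Definition 2 (Work and Latency).** The *work* $u$ is the maximum number of probes in one operation, including the processing of the reward. The *latency* $\tau$, with $1\le\tau\le u$, bounds the number of probes in a visit before the recommendation is made. We call this part of the visit the *answer*.

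**Definition 3 (Local Learner).** A learner has *footprint* $B(n)$ if the following holds on sequences with at most $n$ distinct items. For every time $t_0$ and context $c$ there is a set $\Gamma$ of at most $B(n)$ cells, determined by $c$, the seed and the history up to $t_0$. Every later answer to $c$ probes only cells of $\Gamma$, cells blank at $t_0$, and cells written after $t_0$. The learner is *local* if $B(n)\le n^{O(1)}T^{o(1)}$.

For example, a learner is local if it answers from a shared item index and from tables attached to $T^{o(1)}$ user clusters containing $c$, each of size polynomial in $n$. The order of the probes is unrestricted. The definition also places no condition on postings, expirations or reward processing, so new jobs may be pushed to interested users.

**Definition 4 (Compact Learner).** A learner has *overhead* $\Lambda(n)\ge1$ if, for every $M\ge1$, it has at most $\Lambda(n)M$ nonblank cells on sequences with at most $n$ distinct items and $M$ distinct contexts. It is *compact* if $\Lambda(n)\le(n\log T)^{O(1)}$.

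A compact learner can store statistics for every user–item pair and access them in any way.

## III. PROPOSED ALGORITHM

We call the algorithm Lazily Repaired Trees (LRT). It keeps item rankings for user clusters of many sizes and lets them become outdated. A user whose small cluster is outdated is served from a larger one, and the visit pays for one repair of the small one.

### A. ALGORITHM DESCRIPTION

Let $L=\lfloor(\log T)/(d+2)\rfloor$. The *item tree* consists of the dyadic cubes of $[0,1)^q$ of depths $0,\dots,L$. A leaf is *occupied* if it contains a live item.

*1) Record the catalog changes.* Live items are kept in one global doubly linked list and in one such list per leaf. A *flip* is an operation that changes whether a leaf is occupied. Each node has a stamp, initially $0$. The $j$-th flip writes the stamp $j$ on the path from the root to its leaf.

*2) Score the item tree.* For each level $h\in\{0,\dots,L\}$, every dyadic context cube of side $2^{-h}$ has a *record*. For each item node $b$ of depth $h$, the record stores the number $n$ of its own recommendations inside $b$ and their mean reward $\hat\mu$. All leaves below $b$ share the upper confidence index [20]
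$$U(b)=\hat\mu+\sqrt{2\ln T/n},$$
where $U(b)=\infty$ if $n=0$. These statistics are kept when items expire.

For each node of the item tree, the record also stores a *winner* and a private stamp, initially empty and $0$. The node is *fresh* in the record if the private and shared stamps agree, and *stale* otherwise. To *recompute* a leaf, set its winner to itself if it is occupied and to empty otherwise. To recompute an internal node, take a winner of largest index among its children, or empty if there is none.

*3) Repair a record.* A repair step starts at a stale root and follows stale children until it reaches a node with no stale child. It recomputes that node and copies its shared stamp.

*4) Serve the user.* Algorithm 1 finds a level whose root is fresh while the root at the next level is stale. The binary search does not need freshness to be monotone in the level.

**Algorithm 1** LRT, on Visit$(c)$

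1. Set $h\leftarrow-1$ and $g\leftarrow L+1$.
2. While $g-h>1$, let $j=\lfloor(h+g)/2\rfloor$. If the root is fresh in the level-$j$ record containing $c$, set $h\leftarrow j$. Otherwise set $g\leftarrow j$.
3. If $h=-1$, recommend any live item. Otherwise recommend a live item in the root's winner in the level-$h$ record.
4. Observe the reward. If $h\ge0$, update in that record the depth-$h$ node containing the item, and recompute its proper ancestors from the bottom up.
5. If $h<L$, perform one repair step on the level-$(h+1)$ record containing $c$.

### B. ALGORITHM ANALYSIS

We first check that a fresh root gives a correct winner.

**Lemma 1.** *In every record, the children of a fresh node are fresh. The winner of a fresh node is an occupied leaf of largest index below it, or is empty if there is no occupied leaf.*

*Proof.* Both claims hold initially. A flip makes a whole root-to-leaf path stale and does not affect the subtree of any other node. A repair makes a node fresh only when its children are fresh, and recomputes it.

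An index $U(b)$ changes only in step 4, when the root, and hence every node, is fresh. The leaves below $b$ share one index, so only proper ancestors of $b$ can become incorrect. These are recomputed. □

Let $F$ be the total number of flips, and let $T_h$ be the number of visits served at level $h$.

**Lemma 2.** *For $-1\le h<L$, we have $T_h\le(L+1)F\,2^{(h+1)p}$.*

*Proof.* Each such visit makes one stale node fresh in a record of level $h+1$. There are $2^{(h+1)p}$ such records, and a flip creates at most $L+1$ stale nodes in each. □

**Theorem 1.** *LRT is local and compact. It takes $O(\log T)$ time per operation and $O(\log\log T)$ time per answer. Under Assumption 1, and without knowing $V$, it has regret*
$$R(T)=O\Big(T^{\frac{d+1}{d+2}}\sqrt{\log T}+T(V/T)^{1/p}\log^2T\Big).$$
*If the changes are all postings or all expirations, the second term can be omitted.*

*Proof.* Store each field at an address computed from its level and cubes, and each list entry at an address computed from its item. No initialization is needed. An answer tests $O(\log L)$ levels, and every other step follows one path of length $O(L)$. Indices are stored to precision $1/T$, which adds $O(1)$ regret.

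With $n$ distinct items, the shared structure and each record have $O(n\log T)$ nonblank cells. A visit touches only the shared structure and the $L+1$ records containing its context. Hence $B(n)$ and $\Lambda(n)$ are $O(n\log^2T)$.

There are $N\le2\cdot2^{Ld}\le 2T^{d/(d+2)}$ indices in total. For each index, the centered rewards of its samples form a martingale difference sequence. Apply the Azuma–Hoeffding inequality and a union bound over indices and $n\le T$. With probability at least $1-4/T^2$, every $\hat\mu$ then stays within $\sqrt{2\ln T/n}$ of the average conditional mean of its samples. The complementary event adds $O(1)$ regret.

At level $h$, the function $f$ varies by at most $2^{1-h}$ over a pair of cubes. By Lemma 1, the chosen index is at least the index of the best live item. A visit whose chosen index has $n\ge1$ samples therefore has regret at most
$$2^{2-h}+2\sqrt{2\ln T/n}.$$
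At most $N$ visits have $n=0$. By Cauchy–Schwarz, the sum of $n^{-1/2}$ over the others is at most $2\sqrt{NT}$. Since $2^{-L}\le2T^{-1/(d+2)}$, the total regret is at most
$$O\Big(T^{\frac{d+1}{d+2}}\sqrt{\log T}\Big)+4\sum_{h=-1}^{L-1}2^{-h}T_h. \tag{2}$$

Put $\theta=((L+1)F/T)^{1/p}$. The levels with $2^{-(h+1)}\le\theta$ contribute at most $2\theta T$ to the sum in (2). For each remaining level, Lemma 2 and $p\ge1$ give
$$2^{-h}T_h\le2\theta^pT\,2^{(h+1)(p-1)}\le2\theta T.$$
The sum is thus $O(T(F/T)^{1/p}\log^2T)$.

The initial catalog causes at most $2^{Lq}$ flips, so $F\le V+2^{Lq}$. Moreover,
$$(2^{Lq}/T)^{1/p}\le T^{-(1+2/p)/(d+2)},$$
so these initial flips are absorbed in the first term of (2). If all changes are of one kind, then $F\le2\cdot2^{Lq}$, and all flips are absorbed. □

## IV. LOWER BOUNDS

### A. PRELIMINARY LEMMAS

**Lemma 3.** *Let $\varepsilon\in[1/T,1/2]$ be a power of two. Take any relation "likes" between at most $\varepsilon^{-p}$ users and at most $\varepsilon^{-q}$ items. Some instance satisfying Assumption 1 has $f=1/2+\varepsilon$ on liked pairs and $f=1/2$ on the other pairs.*

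*Proof.* Place the users and items on grids of spacing $\varepsilon$. The prescribed values are 1-Lipschitz there. Extend them to a 1-Lipschitz function and clip it to $[0,1]$. □

Give each user one random liked item, with $\varepsilon$ a small multiple of $T^{-1/(d+2)}$. This is the standard construction [2], [3] showing that every learner has, on some fixed catalog,
$$R(T)=\Omega\big(T^{(d+1)/(d+2)}\big). \tag{3}$$

Below, $H$ and $I$ denote entropy and mutual information. A subscript $E$ means that the distribution is conditioned on the event $E$. For $S\in[m]^s$, write
$$\Delta(S\mid\Xi)=s\log m-H(S\mid\Xi).$$
A list of $n$ cells with their addresses has a prefix-free encoding of $(2w+1)n+1$ bits.

The next lemma says that a little information cannot rule out many matches.

**Lemma 4.** *Let $S,A\in[m]^s$ and $\Xi$ be random variables with $\Delta(S\mid\Xi)\le a$, $\Delta(A\mid\Xi)\le a$ and $I(S;A\mid\Xi)\le\kappa$. For every $J\in[s]$ determined by $\Xi$,*
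$$\mathbb E\,\#\{j\ne J:S(j)=A(j)\}\ge\frac{s-1-\sqrt{2as}}m-s\sqrt{\kappa/2}.$$

*Proof.* Given $\Xi$, let $\mu_j$ and $\nu_j$ be the laws of $S(j)$ and $A(j)$. Let $\delta_j$ and $\delta_j'$ be their total variation distances from uniform. Write $\min(\mu_j(v),1/m)=(1-\alpha_v)/m$, and define $\alpha'_v$ likewise for $\nu_j$. Then
$$\sum_v\mu_j(v)\nu_j(v)\ge\sum_v\frac{1-\alpha_v-\alpha'_v}{m^2}=\frac{1-\delta_j-\delta_j'}m.$$
Subadditivity of entropy, Pinsker's inequality and Cauchy–Schwarz give $\sum_j\mathbb E\delta_j\le\sqrt{as/2}$, and the same for $\delta'_j$. This gives the first term if $S$ and $A$ are resampled independently given $\Xi$.

By Pinsker's inequality, resampling changes the joint law by at most $\sqrt{\kappa/2}$ in total variation. The count lies in $[0,s]$, which gives the second term. □

The next lemma says that recent writes cannot serve many users at once.

**Lemma 5.** *Let $S_1,\dots,S_M$ be independent and uniform in $[m]^s$. Let $X,D,Y_1,\dots,Y_M$ be finite random variables, arbitrarily dependent on these and on each other, with $H(X)\le\xi$ and $H(Y_j)\le\eta$ for all $j$. Let $i,i_1,i_2,\dots$ be uniform in $[M]$, independent of each other and of all the above. For every integer $k\ge1$ there is $r<k$ such that*
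$$Z=(D,i_1,Y_{i_1},\dots,i_r,Y_{i_r})$$
*has the following properties.*

*(a) $\Delta(S_i\mid Z)\le\big(I(S_1,\dots,S_M;D)+k\eta\big)/M$.*

*(b) Let $\Pi$ be the transcript of a deterministic protocol between Alice, who knows $(i,Y_i,Z)$, and Bob, who knows $(X,Z)$. For every event $E$ of positive probability determined by $(Z,\Pi)$,*
$$I_E(Y_i;X\mid Z,\Pi)\le\frac{\xi}{k\Pr(E)}.$$

*Proof.* Write $Z_r$ for $Z$ with a given $r$. The chain rule gives
$$\sum_{r=0}^{k-1}I(i_{r+1},Y_{i_{r+1}};X\mid Z_r)\le\xi.$$
Choose $r$ whose term is at most $\xi/k$. Replacing $i_{r+1}$ by $i$ does not change that term.

Each message is a function of its sender's input and the earlier messages. By the chain rule, conditioning on it cannot increase the mutual information between the two inputs. Hence $I(i,Y_i;X\mid Z,\Pi)\le\xi/k$. This is an average of nonnegative terms over the values of $(Z,\Pi)$, and restricting it to $E$ proves (b).

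For (a), since $i$ is independent of $(Z,S_1,\dots,S_M)$,
$$H(S_i\mid Z)\ge\frac1M\sum_jH(S_j\mid Z)\ge\frac1MH(S_1,\dots,S_M\mid Z).$$
Finally, $I(S_1,\dots,S_M;Z)\le I(S_1,\dots,S_M;D)+k\eta$. □

In both theorems below, we fix the learner's seed and bound the regret on a random instance whose law does not depend on the seed. Averaging then gives a fixed hard instance.

### B. LOCAL AND COMPACT LEARNERS

**Theorem 2.** *Consider a learner with work $u$, latency $\tau$, footprint $B(\cdot)$ and overhead $\Lambda(\cdot)$, where one of the last two may be infinite. Put*
$$s=1600\tau w,\qquad G=\min\{B(s^2)+1,\ \Lambda(s^2)^\tau\}.$$
*If $4s\le V\le T$, then on some instance satisfying Assumption 1,*
$$R(T)=\Omega\left(T\min\left\{s^{-2/q},\ \Big(\frac{V}{s^6uG\,T}\Big)^{1/p}\right\}\right).$$

*Proof.* If $G=B(s^2)+1$, we are in the *footprint case* and set $B=B(s^2)$ and $\gamma=1$. Otherwise we are in the *memory case* and set $B=0$, $\Lambda=\Lambda(s^2)$ and $\gamma=\Lambda^{-\tau}$. Define
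$$\xi=23swuT/V,\qquad \eta=4sw(B+1),\qquad k=\lceil50s^2\xi/\gamma\rceil,\qquad M=k\eta.$$
Then $M=O(s^6uGT/V)$. Note also that $\log s\le w$.

*Step 1: the instance.* The items are the pairs $(j,v)\in[s]^2$. Draw $S_1,\dots,S_M$ independently and uniformly from $[s]^s$. User $i$ likes $(j,v)$ exactly when $S_i(j)=v$. Apply Lemma 3 with the largest power of two $\varepsilon\le\min\{1/2,s^{-2/q},M^{-1/p}\}$. We may assume $\varepsilon\ge1/T$, since otherwise (3) implies the theorem.

Divide the visits evenly among $\lfloor V/(2s)\rfloor$ phases, so that each has at most $5sT/V$ visits. A phase begins by expiring the previous catalog and posting the $s$ items $(j,A(j))$, for a new uniform $A\in[s]^s$. Visitors are independent and uniform in $[M]$.

Fix one visit, by user $i$, and write $S=S_i$. A liked item is live with probability $1-(1-1/s)^s>0.63$. Let $(J,A(J))$ be the recommendation. It suffices to prove
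$$\Pr(S(J)=A(J))\le0.21, \tag{4}$$
because every visit then has expected regret at least $0.4\varepsilon$.

*Step 2: the players' inputs.* Let $t_0$ be the start of the phase. Let $W$ list the cells written between $t_0$ and this visit, with their current contents. There are at most $7suT/V$ of them, so $X=(A,W)$ has entropy at most $\xi$.

In the footprint case, let $Y_j$ consist of $S_j$ and the set $\Gamma$ of user $j$, with its contents at $t_0$. Let $D$ be empty.

In the memory case, let $Y_j=S_j$. Draw a set $\Theta$ containing each address independently with probability $1/\Lambda$. Let $D$ consist of $\Theta$ and the contents of its cells at $t_0$. The expected number of nonblank cells in $\Theta$ is at most $M$.

In both cases, $H(Y_j)\le\eta$ and $I(S_1,\dots,S_M;D)\le(2w+1)M+1$. Take $Z$ from Lemma 5. The vector $A$ is drawn after $t_0$ and is independent of $Z$. Hence
$$\Delta(S\mid Z)\le2w+3\le3w,\qquad\Delta(A\mid Z)=0. \tag{5}$$

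*Step 3: the protocol.* Alice simulates the answer to user $i$, keeping track of its own writes. She announces each new address. Bob either returns the content from $W$ or reports that the cell is not in $W$. At the end, Alice announces $J$.

In the footprint case, a probed cell outside $W$ is in $\Gamma$ or is blank, so Alice always knows its content.

In the memory case, pad the answer so that it probes exactly $\tau$ distinct cells. The players abort as soon as an announced address is outside $\Theta$. Until then, $D$ supplies the contents that Bob does not.

Let $\Pi$ be the transcript, and let $E$ be the event that the players do not abort. This event is determined by $(Z,\Pi)$. Given all random choices other than $\Theta$, it has probability exactly $\gamma$. Conditioning on $E$ therefore preserves the law of $(S,A,J)$. Lemma 5(b) gives
$$I_E(S;A\mid Z,\Pi)\le\frac1{50s^2}. \tag{6}$$

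*Step 4: conditioning reveals little.* Let $\Pi^*$ describe the true answer. For each probed cell it gives the address, the content at $t_0$, the content at the start of the visit, and whether the cell is in $W$. It also gives $J$. Thus $H(\Pi^*)\le5\tau w$, and $\Pi^*$ determines $\Pi$ on $E$.

In the memory case, conditioning on $E$ is the same as drawing everything without conditioning and then adding the $\tau$ probed addresses to $\Theta$. In this coupling, the conditioned pair $(Z,\Pi)$ is a function of the unconditioned pair $(Z,\Pi^*)$. The same is trivially true in the footprint case. By (5),
$$\Delta_E(S\mid Z,\Pi)\le8\tau w,\qquad\Delta_E(A\mid Z,\Pi)\le8\tau w. \tag{7}$$

*Step 5: counting matches.* The expected number of indices $j$ with $S(j)=A(j)$ is exactly $1$, also given $E$. Apply Lemma 4 conditionally on $E$, with $m=s$ and $\Xi=(Z,\Pi)$, using (6) and (7). Subtracting the matches with $j\ne J$ leaves
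$$\Pr(S(J)=A(J))\le\frac1s+\sqrt{\frac{16\tau w}s}+\frac1{10}\le0.21.$$
This proves (4). □

The proof does not use the learner's ignorance of $f$. The memory at $t_0$ may encode $f$ exactly, so the loss is purely computational.

### C. UNRESTRICTED LEARNERS

We now drop both Definition 3 and Definition 4. We need one more fact. If $S$ is uniform and $\Pr(E)=g>0$, then
$$\Delta_E(S\mid\Xi)\le\frac{\Delta(S\mid\Xi)}g+\log\frac3g. \tag{8}$$
Indeed, $g\,\Delta_E(S\mid\Xi)\le\Delta(S\mid\Xi,\mathbf 1_E)\le\Delta(S\mid\Xi)+H(\mathbf 1_E)$, and $H(\mathbf 1_E)\le g\log(3/g)$.

**Theorem 3.** *There is a constant $C$ such that every learner with work $u$ and latency $\tau$ has, on some instance satisfying Assumption 1,*
$$R(T)\ge V\,(uw)^{-C\sqrt\tau}.$$

*Proof.* By (3), we may assume $V\ge(uw)^{C\sqrt\tau}$. Let $\ell=\lceil\sqrt\tau\rceil$ and $\beta=C_0uw$, where $C_0$ is a large absolute integer. The constant $C$ is chosen last, so the quantities of size $\beta^{O(\ell)}$ below are at most $V$. In particular, $\log\beta\le w$.

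*Step 1: the instance.* For $e=1,\dots,\ell$, put $s_e=\beta^e$ and $m_e=2\ell s_e$. The items are the triples $(e,j,v)$ with $j\in[s_e]$ and $v\in[m_e]$. User $i\in[M]$ has independent uniform vectors $S_i^e\in[m_e]^{s_e}$ and likes $(e,j,v)$ exactly when $S_i^e(j)=v$. We take $M=\beta^{O(\ell)}$ large enough for Step 3. Lemma 3 then applies with $\varepsilon=\beta^{-O(\ell)}$.

There are $\lfloor V/(4s_\ell)\rfloor$ phases. Each clears the catalog and runs epochs $\ell,\ell-1,\dots,1$. Epoch $e$ posts the items $(e,j,A^e(j))$ for a new uniform vector $A^e$. Then one uniform user $i$ visits. All remaining visits follow the last phase.

Fix a phase. With probability at least $1/2$, no live item is liked by $i$. In every run, for at least half of the epochs $e$, the answer probes at most $2\tau/\ell\le2\ell$ cells last written in epoch $e$. Hence there is a fixed $e$ for which both events hold with probability at least $1/4$. Write $s=s_e$, $A=A^e$ and $S=S_i^e$.

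*Step 2: simulation and verification.* Let $\mathcal H$ consist of all user vectors, the history before the phase, and the vectors $A^{e'}$ with $e'\ne e$. It is independent of $A$ and determines the memory at the start of epoch $e$.

Let $W$ list the cells written in epochs $e,\dots,1$ with their final contents, marking those last written in epoch $e$. Put $X=(A,W)$. Let $\Theta$ contain each address independently with probability $1/\beta$. Let $\Phi$ consist of the entries of $W$ that are unmarked or lie in $\Theta$, and put $D=(\Theta,\Phi)$.

For each user $j$, simulate the answer for at most $\tau$ probes on the memory from the start of epoch $e$, overwritten by $\Phi$. Let $P_j$ list the probed addresses and say whether the output is an item liked by $j$. Put $Y_j=(S_j^e,P_j)$.

Alice sends $P_i$. Bob accepts if none of its addresses belongs to $W\setminus\Phi$. By induction on the probes, Bob accepts exactly when the true answer avoids $W\setminus\Phi$, and in that case the two runs coincide.

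Let $E$ be the event that Bob accepts, the output is not liked by $i$, and $|\Phi|\le5us/\beta$. Suppose that both events of Step 1 hold. The probed marked cells, of which there are at most $u\le us/\beta$, are all sampled with probability at least $\beta^{-2\ell}$. Independently, by Markov's inequality, at most $2us/\beta$ other marked cells are sampled with probability at least $1/2$. There are at most $2us/\beta$ unmarked cells. Therefore
$$\Pr(E)\ge\gamma:=\beta^{-2\ell}/8.$$

*Step 3: information bounds.* The entropies of $X$ and $Y_j$ have bounds $\xi,\eta=\beta^{O(\ell)}$ that do not depend on $e$ or $M$. Apply Lemma 5 with
$$k=\lceil32\ell^2s_\ell^2\xi/\gamma\rceil,\qquad M=\lceil(\xi+k\eta)/\gamma\rceil.$$
The event $E$ is determined by $Z$ and the transcript $\Pi$, so
$$I_E(S;A\mid Z,\Pi)\le\frac1{32\ell^2s^2}. \tag{9}$$

Since $\Phi$ is a function of $(X,\Theta)$, we have $I(S_1^e,\dots,S_M^e;D)\le\xi$, and thus $\Delta(S\mid Z)\le\gamma$. Both $\log(3/\gamma)$ and the length of $\Pi$ are $O(uw)=O(s/C_0)$. By (8), $\Delta_E(S\mid Z,\Pi)=O(s/C_0)$.

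The vector $A$ is independent of $\Xi=(\mathcal H,\Theta,i,i_1,\dots,i_r)$. On $E$, the pair $(Z,\Pi)$ is a function of $(\Xi,\Phi)$, and $\Phi$ has $O(s/C_0)$ bits. By (8) again, $\Delta_E(A\mid Z,\Pi)=O(s/C_0)$.

*Step 4: a missed item.* Choose $C_0\ge4$ so that both of these bounds are at most $s/50$. By Lemma 4 and (9), the expected number of matches between $S$ and $A$, given $E$, is at least
$$\frac1{4\ell}-\frac1{8\ell}=\frac1{8\ell}.$$
Given $E$, a liked item is therefore live with probability at least $1/(8\ell s)$, although the recommended item is not liked. Each phase has expected regret at least $\varepsilon\gamma/(8\ell s_\ell)$. Summing over the phases gives $V\beta^{-O(\ell)}$. □

### D. REGRET, TIME COMPLEXITY AND SPACE COMPLEXITY

**Corollary 1.** *LRT has regret $\tilde O(R^*(T,V))$ and belongs to each class below. Every learner in any of these classes has worst-case regret at least $R^*(T,V)\,T^{-o(1)}$:*

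*(a) local learners with work $T^{o(1)}$;*

*(b) compact learners with work $T^{o(1)}$ and latency $o(\log T/\log\log T)$;*

*(c) all learners with polylogarithmic work and latency $o((\log T/\log\log T)^2)$, provided that $p=1$ or $V=T^{1-o(1)}$.*

*Proof.* The upper bound is Theorem 1, and the first term of (1) is forced by (3).

In (a) and (b), the quantities $s$, $u$ and $G$ of Theorem 2 are $T^{o(1)}$. For (b), this holds because $\Lambda(s^2)^\tau=(\log T)^{O(\tau)}$. Theorem 2 thus forces the second term when $V\ge4s$. When $V<4s$, the second term is at most $T^{1-1/p+o(1)}$, which is smaller than the first.

In (c), Theorem 3 gives $VT^{-o(1)}$. Under either condition, this equals the second term up to a factor $T^{o(1)}$. □

Table 1 compares LRT with earlier tree-based methods. Logarithmic factors are omitted from the regret, and the first three rows are as reported in [1].

**TABLE 1: Theoretical Comparison**

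| Algorithm | Context-aware | Expiration in the regret bound | Regret | Time |
|---|---|---|---|---|
| HCT [6] | No | No | $T^{(q+1)/(q+2)}$ | $O(T\log T)$ in total |
| ACR [21] | Yes | No | $T^{(d+1)/(d+2)}$ | $O(T^2+K_ET)$ in total, for $K_E$ clusters |
| ETDC [1] | Yes | No | $T^{(d+1)/(d+2)}$ | $O(T^2)$ in total |
| LRT | Yes | Yes | $R^*(T,V)$ | $O(\log T)$ per operation |

With $M$ distinct users and $n$ distinct items, LRT writes $O(Mn\log^2T)$ cells. The parameters have the following effects.

- **Turnover.** The two terms of (1) balance at $V=T^{(q+2)/(d+2)}$. Below this threshold, real-time operation costs only logarithmic factors. For $p=q=1$, the optimal regret among all $O(\log T)$-time learners is $T^{3/4}+V$, up to a factor $T^{o(1)}$.
- **Direction of change.** By Theorem 1, postings alone or expirations alone are harmless. The gap requires both.
- **Dimensions.** Recommending jobs to candidates and candidates to jobs have the same statistical exponent. In classes (a) and (b), the turnover term depends on the dimension of the visiting side only, so the two directions can have different optimal rates.

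## V. CONCLUSION

Turnover imposes a cost on fast personalized recommendation that does not appear in the statistical theory. For local learners, and for compact learners with low latency, this cost is $T(V/T)^{1/p}$ up to subpolynomial factors, and an $O(\log T)$-time algorithm attains it. For arbitrary $O(\log T)$-time learners, the worst-case regret is at least $VT^{-o(1)}$.

Two questions remain open. For $p\ge2$ and turnover between the threshold and $T^{1-o(1)}$, we have not proved (1) optimal outside classes (a) and (b). We also do not know whether Theorem 3 extends to every polylogarithmic latency. Such an extension would give a super-polylogarithmic cell-probe lower bound for a dynamic problem, which is a long-standing goal [9].
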